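# MuSE: A Multiscale Extrapolation Method and the Proximal Complexity of Two-Point DC Criticality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for nonsmooth difference-of-convex (DC) problems $\min h-g$ commonly involve two points: a subgradient of $h$ at $\bar x$ lies within $\varepsilon$ of a subgradient of $g$ at a nearby point $\bar y$. We ask what it costs to enforce $\|\bar x-\bar y\|\le\delta$ when $\delta$ is chosen independently of $\varepsilon$. Existing analyses give $O(N)$ proximal calls, where $N=\Delta/(\delta\varepsilon)$ and $\Delta$ is the initial optimality gap. We show that for $G$-Lipschitz $g$ and small $\varepsilon/G$, the true complexity is $N^{1-\Theta(\varepsilon/G)}$ up to logarithmic factors. The upper bound is attained by **MuSE**, a deterministic **Mu**lti**S**cale **E**xtrapolation method, and the lower bound holds for all randomized algorithms. At fixed accuracy, the cost is therefore a power of $1/\delta$ strictly between zero and one. At $\delta=\varepsilon$, the known $O(\varepsilon^{-2})$ rate is optimal up to logarithms. For nonconvex constrained stochastic problems, we obtain an arbitrarily small gap $\delta$ with $O(\varepsilon^{-3})$ samples.

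## 1 Introduction

This paper concerns the approximate solutions of DC-regularized problems of the form

$$\min_{x\in\mathbb R^d}\ F(x)=f(x)+h(x)-g(x)\quad\text{s.t.}\quad c(x)=0.\tag{P}$$

Here $f=\mathbb E_\xi[\mathbf f(\cdot,\xi)]$ and $c$ are smooth, while $h$ and $g$ are convex and accessed through separate proximal mappings. Li, Cui and Wang (2026) solve (P) with $O(\varepsilon^{-3})$ stochastic gradients. Following Sun and Sun (2023), they evaluate $\partial g$ at an auxiliary point $\bar y$ within distance $\varepsilon$ of the output $\bar x$.

Their tolerance thus controls both a slope and a length. Separating the two raises a question: *how expensive is it to bring the auxiliary point closer?* The difficulty is already present in

$$\min_{x\in\mathbb R^d}\ \Psi(x)=h(x)-g(x).\tag{D}$$

The Lipschitz constant of $g$ does not affect the exponents of Li et al. We find that it governs the exponent in the answer.

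### 1.1 Motivating Example

The capped-$\ell_1$ penalty has $g(x)=\sum_i(|x_i|-a)_+$. If $\delta<\min_i\big||\bar x_i|-a\big|$, then $\partial g(\bar y)=\partial g(\bar x)$, and the certificate concerns $\bar x$ alone. For larger $\delta$, it may refer to a different set of capped coordinates. The required $\delta$ depends on the position of the kinks, and it can be far smaller than the acceptable residual $\varepsilon$.

### 1.2 Related Work

Gradient descent on the difference of Moreau envelopes (DME) was analyzed by Themelis et al. (2020) and Sun and Sun (2023); see also Banert and Boţ (2019). With smoothing parameter $\delta/\varepsilon$, this analysis gives $O(N)$ calls for (D), the best bound we know of. Extrapolation and line search are established devices in DC algorithms (Wen et al., 2018; Aragón Artacho et al., 2018). Sharp rates and slow examples for the classical DC algorithm appear in Abbaszadehpeivasti et al. (2024) and Gratton and Toint (2026). Those examples concern one algorithm and do not bound oracle complexity.

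For Goldstein stationarity, which averages gradients over a $\delta$-ball, the dependence on $\delta$ was raised by Kornowski and Shamir (2022), and Kong and Lewis (2022) treated DC objectives. Kornowski (2026) proved a tight $\Omega(NG^2/\varepsilon^2)$ bound for zero-respecting gradient methods when $N\lesssim G^2/\varepsilon^2$. That solution concept and oracle differ from ours. We know of no earlier uniform bound for (D) with a power of $1/\delta$ below one.

Our contributions are as follows.

- **A sublinear rate.** MuSE needs $\tilde O(N^{1-\varepsilon/(10^4G)})$ calls. It requires no smoothness, and $h$ may be any proper closed convex function.
- **A lower bound of the same form.** Every randomized algorithm needs $\tilde\Omega(N^{1-1400\varepsilon/G})$ calls. The saving in the exponent is therefore determined up to an absolute constant.
- **Constrained stochastic problems.** For (P), shrinking $\delta$ requires no additional samples.

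## 2 Preliminaries

**Table 1.** Proximal calls for (D). Tildes hide powers of $\log N$.

| Result | Assumptions | Calls |
|---|---|---|
| DME descent (Sun and Sun, 2023) | $h,g$ convex | $O(N)$ |
| **MuSE (Theorem 3.1)** | in addition, $g$ is $G$-Lipschitz | $\tilde O(N^{1-\varepsilon/(10^4G)})$ |
| **Lower bound (Theorem 3.2)** | both $G$-Lipschitz, $\varepsilon\le G/16000$ | $\tilde\Omega(N^{1-1400\varepsilon/G})$ |

**Notations.** Norms are Euclidean unless marked, and $g^*$ is the conjugate of $g$. The Moreau envelope is $\mathcal M_{\lambda g}(y)=\min_z\{g(z)+\|z-y\|^2/(2\lambda)\}$, with minimizer $\operatorname{prox}_{\lambda g}(y)$. Its gradient $(y-\operatorname{prox}_{\lambda g}(y))/\lambda$ is $1/\lambda$-Lipschitz in $y$ and is the maximizer in

$$\mathcal M_{\lambda g}(y)=\max_v\{\langle v,y\rangle-g^*(v)-\tfrac\lambda2\|v\|^2\}.\tag{2.1}$$

### 2.1 Two-Point Criticality

**Definition 2.1.** A point $\bar x$ is *$(\delta,\varepsilon)$-critical* for (D) if there are $\bar y$ and $\bar u\in\partial h(\bar x)-\partial g(\bar y)$ with $\|\bar x-\bar y\|\le\delta$ and $\|\bar u\|\le\varepsilon$.

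The case $\delta=\varepsilon$ is the notion used by Li et al. A *call* at $(z,\mu)$ returns $h(z)$, $g(z)$, $\operatorname{prox}_{\mu h}(z)$ and $\operatorname{prox}_{\mu g}(z)$.

### 2.2 Main Assumptions

**Assumption 2.1.** The function $h$ is proper, closed and convex, and $g$ is convex and $G$-Lipschitz. A point $x^0$ with $\Psi(x^0)-\inf\Psi\le\Delta$ is given. Moreover, $0<\varepsilon\le G$ and $N=\Delta/(\delta\varepsilon)\ge2$.

For (P) only, we adopt the hypotheses of Li et al.

**Assumption 2.2.** The objective $F$ is bounded below, and $f,h,g$ are $G$-Lipschitz. The map $c$ is bounded and has a bounded Lipschitz Jacobian. Stochastic gradients are unbiased, have variance at most $\sigma^2$, and satisfy $\mathbb E\|\nabla\mathbf f(x,\xi)-\nabla\mathbf f(y,\xi)\|^2\le L_f^2\|x-y\|^2$ with $L_f>0$. For some $\varsigma>0$, the iterates satisfy $\|\nabla c(x)c(x)\|\ge\varsigma\|c(x)\|$.

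## 3 Multiscale Extrapolation and Its Complexity

### 3.1 Algorithmic Framework

A standard proximal step either certifies criticality or decreases $\Psi$ by order $\delta\varepsilon$. MuSE tries to replace many such steps by one long step. Set

$$n=\lceil\log_2(32N)\rceil,\quad \mu_0=\frac{\delta}{2\varepsilon},\quad \lambda_0=\frac{\mu_0\varepsilon^2}{G^2},\quad\theta=\frac{\varepsilon^2}{8n},\quad\kappa=\frac{20G}{\varepsilon},$$

and let $\mathcal G=\{2^{j/n}\mu_0:j=0,\dots,n^2\}$. A pair $(z,\mu)$ with $\mu\in\mathcal G$ is *admissible at $x$* if

$$\Psi(x)-\Psi(z)\ge\frac{\|z-x\|^2}{2\mu}+\psi(\mu),\qquad \psi(\mu)=\mu\Big(\frac{\varepsilon^2}4-\theta\log_2\frac\mu{\mu_0}\Big).\tag{3.1}$$

We regard $\mu$ as the duration of the step. Longer steps need slightly less decrease per unit time.

Given a prediction $\hat x$, put $\lambda=\mu/\kappa$ and define

$$Z(x,\hat x,\mu)=\arg\min_z\Big\{h(z)-\langle\nabla\mathcal M_{\lambda g}(\hat x),z\rangle+\frac{\|z-x\|^2}{2\mu}+\frac{\|z-\hat x\|^2}{2\lambda}\Big\}.\tag{3.2}$$

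This takes one proximal evaluation of each component.

**Algorithm 1 (MuSE).** Set $t_0=0$. For $k=0,1,\dots$:

1. Compute $y=\operatorname{prox}_{\lambda_0g}(x^k)$, $v=(x^k-y)/\lambda_0$ and $z_0=\operatorname{prox}_{\mu_0h}(x^k+\mu_0v)$. If $\|z_0-x^k\|\le\delta/2$, return $(\bar x,\bar y)=(z_0,y)$.
2. For each $\mu\in\mathcal G$ and each power of two $r\le k$, compute
$$z_{r,\mu}=Z\Big(x^k,\ x^k+\mu\,\frac{x^k-x^{k-r}}{t_k-t_{k-r}},\ \mu\Big).$$
3. Pair each trial point, including $z_0$, with every duration in $\mathcal G$. Among the pairs admissible at $x^k$, choose one, $(z,\mu)$, with the largest duration. Set $x^{k+1}=z$ and $t_{k+1}=t_k+\mu$.

### 3.2 Oracle Complexity of MuSE

**Theorem 3.1.** *Suppose Assumption 2.1 holds, and let $\gamma=\varepsilon/(10^4G)$. MuSE returns a $(\delta,\varepsilon)$-critical point $\bar x$, together with its auxiliary point, after*

$$O\big(N^{1-\gamma}\log^{7/2}N\big)$$

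*calls. The implied constant is absolute, and $\Psi(\bar x)\le\Psi(x^0)+\delta\varepsilon/8$.*

### 3.3 A Lower Bound

**Theorem 3.2.** *There are absolute constants $c_*,N_*>0$ with the following property. Let $\varepsilon\le G/16000$ and $N\ge N_*$. In some dimension polynomial in $N$ and $G/\varepsilon$, consider any randomized algorithm making at most*

$$c_*\,N^{1-1400\varepsilon/G}\big/\log^{5/2}N$$

*calls. There are convex $G$-Lipschitz functions $h,g$ with $\Psi(0)-\inf\Psi\le\Delta$ for which its output is $(\delta,\varepsilon)$-critical with probability at most $1/10$.*

*This remains true if a call at $z$ returns the proximal points for all $\mu>0$ and the minimum-norm subgradients at $z$.*

**Remark 3.1.** The two theorems identify a change of regime. If $\log N\lesssim G/\varepsilon$, then $N^{\varepsilon/G}$ is bounded, and $O(N)$ is optimal up to logarithms. This includes $\delta=\varepsilon\to0$ with $G$ and $\Delta$ fixed. Once $\log N$ exceeds a sufficiently large multiple of $(G/\varepsilon)\log(2G/\varepsilon)$, MuSE saves a factor $N^{\Omega(\varepsilon/G)}$.

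### 3.4 The Constrained Stochastic Problem

**Corollary 3.1.** *Suppose Assumption 2.2 holds, $\varepsilon\le\min\{1,G\}$, $0<\delta\le\varepsilon^2$ and $\|c(x^0)\|^2=O(\varepsilon)$. The method of Appendix C uses $O(\varepsilon^{-3})$ stochastic gradients and $\operatorname{poly}(1/\varepsilon)\,\delta^{-1+\gamma/2}$ calls in expectation. It returns $\bar x,\bar y,\bar\lambda$ such that, for some*

$$\bar u\in\nabla f(\bar x)+\nabla c(\bar x)\bar\lambda+\partial h(\bar x)-\partial g(\bar y),$$

*we have $\mathbb E\|\bar u\|^2+\mathbb E\|c(\bar x)\|^2=O(\varepsilon^2)$, and $\|\bar x-\bar y\|\le\delta$ almost surely. The constants do not depend on $\delta$ or $\varepsilon$.*

The three results are proved in Appendices A, B and C, respectively.

## 4 Conclusion and Discussion

The proximal complexity of two-point criticality is a power law whose exponent depends on the relative accuracy $\varepsilon/G$. Our two constants in that exponent are far apart, and the exact exponent remains open. The constants also make MuSE a theoretical method, and we claim no practical speedup. It would be interesting to know whether the saving survives when only subgradients of the components are available.

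## Appendix A: Complexity Analysis of MuSE

### A.1 Proof Sketch

Suppose the method takes almost $N$ steps. A potential function then shows that its trajectory is nearly straight at most places and scales. There, extrapolation predicts a later iterate $y$ accurately. A long step can then be rejected only if the Moreau gradient of $g$ at $y$ is a poor approximate subgradient. For any fixed $y$, this happens at few scales, which gives a contradiction.

Summing defects over scales is a familiar idea from Jones (1990) and from selective prediction (Qiao and Valiant, 2019).

### A.2 Auxiliary Lemmas

For $v=\nabla\mathcal M_{\lambda g}(y)$, define the Fenchel gap $\Gamma(y,\lambda)=g(y)+g^*(v)-\langle v,y\rangle\ge0$. Then

$$g(z)\ge g(y)+\langle v,z-y\rangle-\Gamma(y,\lambda)\quad\text{for all }z.\tag{A.1}$$

Since $v\in\partial g(y-\lambda v)$, we also have

$$\Gamma(y,\lambda)=g(y)-g(y-\lambda v)-\lambda\|v\|^2\le\lambda G^2/4.\tag{A.2}$$

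**Lemma A.1.** *If $\lambda_{j+1}\ge\frac54\lambda_j>0$ for all $j\ge1$, then $\sum_{j\ge1}\Gamma(y,\lambda_j)/\lambda_j\le\frac52G^2$ for every $y$.*

*Proof.* Let

$$P(\lambda)=\min_v\Big\{\frac{g(y)+g^*(v)-\langle v,y\rangle}{\lambda}+\frac{\|v\|^2}2\Big\}.$$

Testing a subgradient at $y$ gives $0\le P\le G^2/2$. By (2.1), the minimizer is $\nabla\mathcal M_{\lambda g}(y)$. Inserting the minimizer for $\lambda_j$ into $P(\lambda_{j+1})$ yields

$$P(\lambda_j)-P(\lambda_{j+1})\ge\Gamma(y,\lambda_j)(\lambda_j^{-1}-\lambda_{j+1}^{-1})\ge\frac{\Gamma(y,\lambda_j)}{5\lambda_j}.$$

Sum over $j$, appending one more parameter if the sequence is finite. ∎

**Lemma A.2.** *Let $z=Z(x,\hat x,\mu)$ and $\lambda=\mu/\kappa$. For every $y$,*

$$\Psi(z)+\frac{\|z-x\|^2}{2\mu}\le\Psi(y)+\frac{\|y-x\|^2}{2\mu}+\frac{\|y-\hat x\|^2}{\lambda}+\Gamma(y,\lambda).$$

*Proof.* Put $w=\nabla\mathcal M_{\lambda g}(\hat x)$ and $v=\nabla\mathcal M_{\lambda g}(y)$. Strong convexity in (3.2) gives

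$$h(z)+\frac{\|z-x\|^2}{2\mu}\le h(y)+\frac{\|y-x\|^2}{2\mu}+\langle w,z-y\rangle+\frac{\|y-\hat x\|^2-\|z-y\|^2}{2\lambda}.$$

Subtract (A.1) and use

$$\langle w-v,z-y\rangle-\frac{\|z-y\|^2}{2\lambda}\le\frac\lambda2\|w-v\|^2\le\frac{\|y-\hat x\|^2}{2\lambda}.\qquad∎$$

**Lemma A.3.** *MuSE is well defined and stops at an index $K$ with $t_K\le16N\mu_0\le2^{n-1}\mu_0$. Its output is $(\delta,\varepsilon)$-critical and satisfies $\Psi(\bar x)\le\Psi(x^0)+\delta\varepsilon/8$. Moreover, $\|x^k-x^i\|\le\varepsilon(t_k-t_i)$ for $i<k\le K$.*

*Proof.* In Step 1, let $u=(x^k-z_0)/\mu_0$. Then $u+v\in\partial h(z_0)$, $v\in\partial g(y)$, and $\|y-x^k\|\le\lambda_0G\le\delta/2$. Convexity of $h$, together with (A.1) and (A.2), gives

$$\Psi(x^k)-\Psi(z_0)\ge\mu_0\|u\|^2-\mu_0\varepsilon^2/4.$$

The stopping test is $\|u\|\le\varepsilon$. If it passes, both claims about the output follow. Otherwise $(z_0,\mu_0)$ is admissible.

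On $[\mu_0,2^n\mu_0]$, the ratio $\psi(\mu)/\mu$ decreases from $\varepsilon^2/4$ to $\varepsilon^2/8$. Summing (3.1) gives $t_k\le8\Delta/\varepsilon^2=16N\mu_0$, so the method stops.

If $(z,\mu)$ is chosen, then $2\mu\in\mathcal G$ and $(z,2\mu)$ is not admissible. Hence

$$\|z-x^k\|^2/(4\mu)<\psi(2\mu)-\psi(\mu)\le\mu\varepsilon^2/4.$$

The last claim follows by the triangle inequality. ∎

### A.3 The Potential Function

For $0\le i<k\le K$ and $\tau=t_k-t_i$, define

$$E(i,k)=\Psi(x^i)-\Psi(x^k)-\frac{\|x^k-x^i\|^2}{2\tau}-\psi(\tau)+\theta\tau.$$

By (3.1), $E(k,k+1)\ge\theta\mu_0$. Since $\psi(\tau)\ge\theta\tau$, we always have $E\le\Delta$.

Split $[i,k]$ at an intermediate index. Let the two parts have potentials $E_1,E_2$, durations $\tau_1,\tau_2$ and displacements $\tau_1u_1,\tau_2u_2$. Expanding the definition gives

$$E=E_1+E_2+D,\qquad D=\frac{\tau_1\tau_2}{2\tau}\|u_1-u_2\|^2+\theta\tau H(\tau_1/\tau),\tag{A.3}$$

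where $H$ is the binary entropy in bits. In particular, $E>0$.

A *window* $(k,r)$, with $r$ a power of two and $2r\le k\le K$, is the interval $[k-2r,k]$ split at $k-r$. Its *growth* is

$$\omega=\ln\frac{E\tau}{4\sqrt{E_1\tau_1E_2\tau_2}}=\ln\Big(1+\frac D{E_1+E_2}\Big)+\ln\frac{E_1+E_2}{2\sqrt{E_1E_2}}+\ln\frac{\tau_1+\tau_2}{2\sqrt{\tau_1\tau_2}}.\tag{A.4}$$

All three terms are nonnegative. Call the window *flat* if $\omega<\omega_0:=\ln(1+1/(48\kappa))$.

**Lemma A.4.** *For each $k$, at most $n/60$ windows $(k,r)$ with $r\ge2$ are flat.*

*Proof.* Consider such a flat window. Since $\omega_0<\ln(3/\sqrt8)$, both $E_1/E_2$ and $\tau_1/\tau_2$ lie in $(1/2,2)$. Thus (A.3) and (A.4) give

$$E_2>16\kappa D,\qquad D\ge\frac{\tau_2}6\|u_1-u_2\|^2+\theta\tau_2.\tag{A.5}$$

Choose $\mu\in\mathcal G\cap[\tau_2,(1+1/n)\tau_2]$, and set $j=k-r$ and $\lambda=\mu/\kappa$. At iteration $j$, the method computed $z=Z(x^j,\hat x,\mu)$ with $\hat x=x^j+\mu u_1$. Because $r\ge2$, the duration actually chosen was less than $\tau_2$. Therefore $(z,\mu)$ was not admissible.

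Lemma A.2 with $y=x^k$ now gives

$$E_2<\psi(\mu)-\psi(\tau_2)+\theta\tau_2+\frac{\kappa\|x^k-\hat x\|^2}{\tau_2}+\Gamma(x^k,\lambda).$$

Here $\psi(\mu)-\psi(\tau_2)\le\tau_2\varepsilon^2/(4n)=2\theta\tau_2$. Since $\|u_1\|\le\varepsilon$ and $n\ge6$,

$$\|x^k-\hat x\|^2\le2\tau_2^2\|u_1-u_2\|^2+2\tau_2^2\varepsilon^2/n^2\le\tau_2^2\big(2\|u_1-u_2\|^2+3\theta\big).$$

Consequently $E_2<12\kappa D+\Gamma(x^k,\lambda)$. By (A.5),

$$\frac{\Gamma(x^k,\lambda)}\lambda>\frac{4\kappa^2\theta\tau_2}{\mu}\ge3\kappa^2\theta=\frac{150G^2}n.$$

If $(k,r')$ is another flat window with $r'>r$, its second half contains the whole window $(k,r)$. Its parameter therefore satisfies $\mu'\ge\frac32\tau_2\ge\frac54\mu$. Lemma A.1 bounds the number of these windows by $\frac52\cdot\frac n{150}$. ∎

### A.4 Proof of Theorem 3.1

We may assume $K\ge3$. Let $p$ be the largest integer with $3\cdot2^p\le K$. If $p<n/2$, then $K\le48\sqrt N$. Suppose now that $p\ge n/2$.

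For each integer $R\in[2^p,3\cdot2^p]$, bisect $[R-2^p,R]$ repeatedly down to single steps. Give a window of length $2r$ the weight $2r/2^p$, and let $W(R)$ be the total weight of the non-flat windows in this tree. The product $E\tau$ is at least $\theta\mu_0^2$ on single steps and at most $16N\mu_0\Delta$ at the root. Telescoping (A.4) gives

$$\omega_0W(R)\le\ln\frac{16N\Delta}{4^p\theta\mu_0}=\ln\frac{256nN^2}{4^p}.\tag{A.6}$$

Each window $(k,r)$ with $2^p\le k\le2^{p+1}$ and $r<2^p$ occurs in exactly $2^p/(2r)$ of these trees, so its weights sum to one. By Lemma A.4,

$$\sum_RW(R)\ge(2^p+1)(p-1-n/60)\ge0.3\,n\,(2^p+1).$$

There are fewer than $2(2^p+1)$ values of $R$, so $W(R)\ge0.15n$ for one of them. Also $\omega_0\ge\varepsilon/(1000G)$ and $n\ge\log_2N$. Hence (A.6) yields

$$K<6\cdot2^p\le96\sqrt n\,Ne^{-0.075\omega_0n}\le96\sqrt n\,N^{1-\gamma}.$$

Each iteration makes $O(n^3)$ calls. Lemma A.3 supplies the remaining claims. ∎

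## Appendix B: Proof of the Lower Bound

The coordinates of the hard instance are the nodes of a tree, and each call reveals only a logarithmic number of new leaves. A coordinate at its upper bound can replace all its descendants. This allows the function to keep decreasing while its Lipschitz constant stays bounded. Each replacement increases the value by a factor of about $1+O(\varepsilon/G)$, which determines the exponent.

We hide coordinates by a random rotation, as in Woodworth and Srebro (2016) and Carmon et al. (2020). The maximization over disjoint parts of a tree is reminiscent of the norm of James (1974).

### B.1 Construction

Notation is local to this appendix. Fix an integer $n\ge1$, and let $m=400n$ and $\beta=40\varepsilon/G\le1/400$.

Take the complete $20$-ary tree with leaves $1,\dots,20^n$, and let $D$ be its number of nodes. Identify a node $I$ with its interval of leaves, and denote its parent by $I^+$. Put $S_t=\{I:\max I\le t\}$.

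For heights $\ell=0,\dots,n$, set $\sigma_0=0$ and

$$w_\ell=\min\{1,2^\ell\beta\},\quad B_\ell=(1+100\beta)(\sigma_\ell+2),\quad w_{\ell+1}\sigma_{\ell+1}=20w_\ell B_\ell,\quad s_\ell=2\sigma_\ell+1.$$

A node subscript refers to the height of that node. The recursion gives

$$\sigma_\ell\le B_\ell\le\sigma_{\ell+1}/10,\qquad s_{\ell+1}\le51(\sigma_\ell+2),\qquad\sigma_\ell\ge2\cdot10^\ell\ \ (\ell\ge1).\tag{B.1}$$

It also gives

$$w_nB_n=w_0B_0\prod_{\ell=1}^n20(1+100\beta)(1+2/\sigma_\ell)\le\Delta_0:=3\beta\,20^ne^{100\beta n}.$$

Let $Q=\prod_I[0,s_I]\subset\mathbb R^D$. For a leaf $i$, define

$$T_i(y)=\frac1{8m}\Big(\mathbf 1[i\le m]+\sum_{J:\ i-m\le\max J<i}\frac{y_J}{s_J}\Big).$$

Set $T_I=0$ for all other nodes. The sum has at most $20m/19+n+1\le2m-1$ terms.

A *state* $(A,e)$ consists of an integer $0\le e<20^n$ and a family $A\subseteq S_e$ of pairwise disjoint nodes. Its value at $y$ is $\sum_{I\in A}w_Ia_I(y,e)$, where

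$$a_I(y,e)=y_I-\sigma_I+T_I(y)+\beta\,y_{I^+}\mathbf 1[I^+\in S_e].$$

Call $I\in A$ *waiting* if $I^+\notin S_e$. The parent of a waiting node contains the leaf $e+1$, so a state has at most $19n$ waiting nodes.

For a probability distribution $\pi$ on states, let $q_I=w_I\,\pi(I\in A)$. Define

$$\Phi(y)=\max_\pi\Big\{\mathbb E_\pi\sum_{I\in A}w_Ia_I(y,e):\ \sum_Iq_I^2\le m\Big\}.\tag{B.2}$$

The function $\Phi$ is convex, nonnegative and coordinatewise nondecreasing. The feasible set in (B.2) is compact and convex, and the objective is linear in $\pi$. Therefore the subgradients of $\Phi$ are exactly the $y$-gradients of the objective at maximizers $\pi$.

The three linear terms of $a_I$ contribute gradients of norm at most $\sqrt m$, $\sqrt m/4$ and $\beta\sqrt{20m}$. For the second bound, the coefficient matrix of $T$ has row and column sums at most $1/4$. Thus $\Phi$ is $2\sqrt m$-Lipschitz.

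Suppose $y_I\le s_I+1/4$ for all $I$. Then $T_I(y)\le1/2$, and (B.1) gives the first inequality below. The second follows by induction on the height of $J$:

$$a_I(y,e)\le B_I,\qquad\sum_{I\in A,\ I\subsetneq J}w_Ia_I(y,e)\le w_J\sigma_J.\tag{B.3}$$

In particular, $\Phi\le\Delta_0$ on $Q$.

### B.2 Properties of the Hard Function

Let $\Phi_t$ be defined by (B.2) using only states with $e\le t+m$. It is nonnegative, nondecreasing and at most $\Phi$, and it depends only on the coordinates in $S_{t+m}$.

**Lemma B.1.** *If $y_I\le0$ for all $I\notin S_t$, then $\Phi(y)=\Phi_t(y)$.*

*Proof.* Replace each state $(A,e)$ by $(A\cap S_{t+m},\min\{e,t+m\})$. Every deleted node has $a_I\le0$, and every deleted parent term is nonpositive. No $q_I$ increases. ∎

**Lemma B.2.** *Let $t+m<20^n$, let $x\in Q$ be supported on $S_t$, and let $\|y-x\|\le\delta_1:=1/(2m^2)$. Every $v\in\partial\Phi(y)$ satisfies*

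$$\sum_{I:\,x_I<s_I}v_I^2\ge\beta^2m/16.$$

*Proof.* Call $I$ *full* if $x_I=s_I$. Let $\pi$ be a maximizer generating $v$. Increasing $e$ changes only the terms of waiting nodes. Since $y\ge-\delta_1$ coordinatewise, this lowers the value of a state by at most $19n\beta\delta_1$.

*Case 1: $\sum q_I^2<m$.* The constraint is inactive, so every state in the support of $\pi$ has maximal value among all states. Such a state contains no node with $a_I<0$.

For a non-leaf $J$ with $x_J<s_J/4$, (B.1) gives

$$a_J\le-\sigma_J/2+1+51\beta(\sigma_J+2)<0.$$

Let $t^*\le t$ be the largest right endpoint of a node with $x_J\ge s_J/4$, or $0$ if there is none. All non-leaf nodes of a maximal state then lie in $S_{t^*}$.

For $t^*<i\le t^*+m$, we have $T_i(x)\ge1/(32m)$, and hence $a_i(y,e)\ge1/(32m)-2\delta_1$ for every $e$. If a maximal state omitted $i$, we could insert $i$ and raise $e$ as needed. Its value would increase by at least

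$$\beta\Big(\frac1{32m}-(19n+2)\delta_1\Big)>0.$$

So all these $m$ leaves belong to every maximal state. None is full, and each has $v_i\ge q_i=\beta$.

*Case 2: $\sum q_I^2=m$.* We first show that every full node $J$ satisfies

$$M:=\sum_{I\subseteq J}q_I^2\le4q_J^2.\tag{B.4}$$

Let $P$ be the probability that $A$ contains a strict descendant of $J$. We may assume $P>0$. Put $\xi=\min\{w_JP,\sqrt M-q_J\}>0$.

Modify each such state as follows. Delete the strict descendants of $J$. Then, with probability $\xi/(w_JP)$, insert $J$ and raise $e$ as needed. The new distribution is feasible because $q_J+\xi\le\sqrt M$.

Each insertion gains at least $w_J(\sigma_J+1-2\delta_1)-19n\beta\delta_1>w_J\sigma_J$. The expected gain therefore exceeds $\sigma_J\xi$. By (B.3), the expected loss from the deletions is at most $w_J\sigma_JP$. By (B.1), (B.3) and Cauchy–Schwarz, it is also at most

$$\sum_{I\subsetneq J}q_IB_I\le\sigma_J\sqrt M\Big(\sum_{k\ge1}20^k100^{-k}\Big)^{1/2}=\frac{\sigma_J\sqrt M}2.$$

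Optimality of $\pi$ forces $\xi<\min\{w_JP,\sqrt M/2\}$. Thus $\sqrt M-q_J=\xi<\sqrt M/2$, proving (B.4).

Write $q_J=q_J'+q_J''$, where $q_J''$ comes from the states in which $J$ is waiting. Then $\sum(q_J'')^2\le\sum q_J''\le19n$. Let $\mathcal J$ be the family of inclusion-maximal full nodes. By (B.4),

$$m\le\sum_{I\text{ not full}}q_I^2+8\sum_{J\in\mathcal J}(q_J')^2+152n.$$

The root is not full, so each $J\in\mathcal J$ has a parent that is not full. Moreover, $v_I\ge q_I+\beta\sum_{J:J^+=I}q'_J$. Hence

$$\sum_{I\text{ not full}}v_I^2\ge\beta^2(m-152n)/8\ge\beta^2m/16.\qquad∎$$

### B.3 Hiding the Coordinates

Let $U\in\mathbb R^{d\times D}$ have orthonormal columns $u_I$, and put $\eta=\beta\sqrt m/(32\sqrt D)$. Define

$$h_U(z)=\min_{y\in Q}\{\eta\|y\|_1+5\sqrt m\,\|z-Uy\|\},$$

$$g_U(z)=\min_{y\in\mathbb R^D}\{\Phi(y)+\eta\|y\|_1+4\sqrt m\,\|z-Uy\|\}.$$

These functions are convex, with Lipschitz constants at most $5\sqrt m$ and $4\sqrt m$. Testing the minimizer for $h_U$ in the definition of $g_U$ gives $h_U-g_U\ge-\Delta_0$. Also $h_U(0)-g_U(0)\le0$, so the initial gap is at most $\Delta_0$.

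Let $\vartheta=\eta/(10\sqrt m)$. Call $z$ *$t$-generic* if

$$|\langle u_I,z\rangle|\le\vartheta\operatorname{dist}(z,\operatorname{range}U)\quad\text{for all }I\notin S_t.$$

**Lemma B.3.** *Set $\delta_0=\delta_1/8$ and $\varepsilon_0=\beta\sqrt m/8$. If $t+m<20^n$, no $t$-generic point is $(\delta_0,\varepsilon_0)$-critical for $h_U-g_U$.*

*Proof.* Suppose $\bar x$ is such a point, with auxiliary point $\bar y$ and subgradients $\bar w\in\partial h_U(\bar x)$ and $\bar v\in\partial g_U(\bar y)$. Let $x$ and $y$ attain the minima defining $h_U(\bar x)$ and $g_U(\bar y)$. The subgradient rule for an attained infimal convolution gives

$$\bar w\in5\sqrt m\,\partial\|\cdot\|(\bar x-Ux),\quad U^\top\bar w\in N_Q(x)+\eta\,\partial\|x\|_1,\quad U^\top\bar v\in\partial\Phi(y)+\eta\,\partial\|y\|_1,$$

where $N_Q$ is the normal cone. Since $\|\bar w\|\le4\sqrt m+\varepsilon_0<5\sqrt m$, we have $\bar x=Ux$. Genericity then implies that $x$ is supported on $S_t$.

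The function $\Phi+\eta\|\cdot\|_1$ is $3\sqrt m$-Lipschitz. Comparing $y$ with $x$ in the definition of $g_U(\bar y)$ gives

$$4(\|y-x\|-\delta_0)\le3\|y-x\|+4\delta_0,$$

so $\|y-x\|\le\delta_1$. Vectors in $N_Q(x)$ are nonpositive wherever $x_I<s_I$, while subgradients of $\Phi$ are nonnegative. Lemma B.2 therefore yields

$$\|\bar v-\bar w\|\ge\beta\sqrt m/4-2\eta\sqrt D>\varepsilon_0,$$

a contradiction. ∎

**Lemma B.4.** *At a $t$-generic point $z$, all oracle answers are unchanged if, in the definitions of $h_U$ and $g_U$, we replace $\Phi$ by $\Phi_t$ and restrict $y$ to be supported on $S_{t+m}$.*

*Proof.* For either component, the Moreau envelope at $z$ has the form

$$\min_y\{\varphi(y)+\eta\|y\|_1+R(\|z-Uy\|)\}.$$

Here $\varphi$ is $\Phi$ or the indicator of $Q$, and $R$ is a nondecreasing $5\sqrt m$-Lipschitz Huber function. Any minimizer $y$ determines the proximal point, which is $Uy+\operatorname{prox}_{\mu C\|\cdot\|}(z-Uy)$ with $C=4\sqrt m$ or $5\sqrt m$, respectively.

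For $I\notin S_t$, setting $y_I=0$ increases $\|z-Uy\|^2$ by at most

$$2|\langle u_I,z\rangle||y_I|\le2\vartheta\|z-Uy\||y_I|.$$

It thus increases the last term by at most $\eta|y_I|/2$, and it decreases the $\ell_1$ term by $\eta|y_I|$. So a minimizer has $y_I=0$ whenever zeroing that coordinate does not increase $\varphi$.

For $h_U$, every minimizer is therefore supported on $S_t$. For $\varphi=\Phi_t$, every minimizer vanishes outside $S_{t+m}$ and is nonpositive outside $S_t$. By Lemma B.1 and $\Phi\ge\Phi_t$, it is also a minimizer for $\varphi=\Phi$, with the same value.

This proves the claim for envelopes and proximal points at every $\mu>0$. Letting $\mu\downarrow0$ covers function values and minimum-norm subgradients. ∎

### B.4 Proof of Theorem 3.2

Draw $U$ uniformly, and let $T=\lfloor(20^n-1)/m\rfloor-1$. Simulate an algorithm with $T$ calls, answering call $j$ with the truncated functions of Lemma B.4 for $t=(j-1)m$. Regard its output as query $T+1$.

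In this simulation, query $j$ is a point $z$ determined by the algorithm's random seed and the columns in $S_{(j-1)m}$. Condition on these, and let $z^\perp$ be the part of $z$ orthogonal to those columns. The remaining columns are uniformly distributed in the orthogonal complement. Hence $Y=\sum_{I\notin S_{(j-1)m}}\langle u_I,z\rangle^2$ has conditional mean at most $D\|z^\perp\|^2/(d-D)$.

Since $\operatorname{dist}(z,\operatorname{range}U)^2=\|z^\perp\|^2-Y$, the query is $(j-1)m$-generic whenever $Y\le\vartheta^2\|z^\perp\|^2/2$. Take

$$d=D+\lceil20(T+1)D/\vartheta^2\rceil.$$

By Markov's inequality and a union bound, all $T+1$ queries are generic with probability at least $9/10$. On that event, Lemma B.4 shows that the simulation agrees with the true run, and Lemma B.3 shows that the output is not critical. Some fixed $U$ therefore has success probability at most $1/10$.

Finally, replace each component $\varphi$ by $(\delta\varepsilon/(\delta_0\varepsilon_0))\,\varphi(\delta_0\,\cdot/\delta)$. The tolerances become $(\delta,\varepsilon)$, and both Lipschitz constants are at most $5\sqrt m\,\varepsilon/\varepsilon_0=G$. The initial gap is at most $\Delta$ provided that

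$$\frac{\Delta_0}{\delta_0\varepsilon_0}=384\,m^{3/2}\,20^ne^{100\beta n}\le N.$$

Choose the largest such $n$. Then $n\le\ln N$ and $N=O\big(n^{3/2}(20^n)^{1+1400\varepsilon/G}\big)$. For $N\ge N_*$, this gives

$$T=\Omega(20^n/n)=\Omega\big(N^{1-1400\varepsilon/G}/\log^{5/2}N\big).$$

The dimension $d$ is polynomial in $N$ and $G/\varepsilon$. ∎

## Appendix C: Proof of Corollary 3.1

We use the penalty and momentum scalings of Li et al. (2026). MuSE serves as an inexact proximal step for $h-g$; compare the exact nonconvex proximal steps of Xu et al. (2019).

Let $Q=f+\|c\|^2/(2\varepsilon)$, and choose a smoothness bound $L=\Theta(1/\varepsilon)$ for $Q$ with $L\ge4L_f$. Put $\alpha=16L_f^2/L^2$ and $K=\lceil\varepsilon^{-3}\rceil$. Let $d^0$ be the average of $\lceil1/\varepsilon\rceil$ stochastic gradients at $x^0$. Update it by the rule of Cutkosky and Orabona (2019):

$$d^{k}=\nabla\mathbf f(x^k,\xi^k)+(1-\alpha)\big(d^{k-1}-\nabla\mathbf f(x^{k-1},\xi^k)\big).$$

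With $D^k=d^k+\nabla c(x^k)c(x^k)/\varepsilon$, define

$$h_k=h+\langle D^k,\cdot-x^k\rangle+L\|\cdot-x^k\|^2.$$

A proximal evaluation of $h_k$ is one of $h$. Run MuSE on $h_k-g$ from $x^k$, with the valid gap bound $\Delta_k=(\|D^k\|+2G)^2/(4L)+2\delta\varepsilon$. Denote its output by $(x^{k+1},y^{k+1})$.

Write $s^k=x^{k+1}-x^k$ and $e^k=d^k-\nabla f(x^k)$. Theorem 3.1, smoothness and Young's inequality give

$$(Q+\Psi)(x^{k+1})\le(Q+\Psi)(x^k)-\frac L4\|s^k\|^2+\frac{\|e^k\|^2}L+\varepsilon^3.$$

The vector $e^{k+1}-(1-\alpha)e^k$ is conditionally centered, and Assumption 2.2 yields the standard recursion

$$\mathbb E\|e^{k+1}\|^2\le(1-\alpha)\mathbb E\|e^k\|^2+2L_f^2\,\mathbb E\|s^k\|^2+2\alpha^2\sigma^2.$$

These moments are finite by induction. Let $\mathcal S=\sum_{k<K}\mathbb E\|s^k\|^2$ and $\mathcal E=\sum_{k<K}\mathbb E\|e^k\|^2$. Since $(Q+\Psi)(x^0)-\inf F=O(1)$, summing the two inequalities gives

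$$L^2\mathcal S\le4\mathcal E+O(L),\qquad\mathcal E\le\frac{\sigma^2\varepsilon}\alpha+\frac{L^2\mathcal S}8+2K\alpha\sigma^2.$$

Hence $\mathcal E+L^2\mathcal S=O(1/\varepsilon)$.

Criticality for $h_k-g$ provides $u^k\in\nabla Q(x^{k+1})+\partial h(x^{k+1})-\partial g(y^{k+1})$ with

$$\|u^k\|\le\varepsilon+\|e^k\|+3L\|s^k\|,\qquad\varsigma\|c(x^{k+1})\|\le\varepsilon(\|u^k\|+3G).$$

Choose $R$ uniformly from $\{0,\dots,K-1\}$, and return $\bar x=x^{R+1}$, $\bar y=y^{R+1}$ and $\bar\lambda=c(\bar x)/\varepsilon$. Then $\|\bar x-\bar y\|\le\delta$, and $\bar u=u^R$ satisfies the claimed residual bounds. The number of stochastic gradients is $O(K)$.

It remains to count calls. We have $\mathbb E\Delta_k=O(1/\varepsilon)$. By Theorem 3.1, the $k$th run of MuSE makes $O\big(\gamma^{-7/2}(\Delta_k/(\delta\varepsilon))^{1-\gamma/2}\big)$ calls. Jensen's inequality and summation over $k$ complete the proof. ∎
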